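\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\C{\mathcal{C}}

\begin{document}

\title{A short proof of the semidefinite representation of ordered median location problems with $\ell_\tau$ norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Blanco, Puerto and El Haj Ben Ali: the convex ordered median problem with $n$ demand points in $\R^d$ and the $\ell_{r/s}$ norm is a semidefinite program with $n^2+n(2d+1)$ linear constraints and at most $4nd\log r$ semidefinite constraints. We write the program in closed form from the binary digits of $s$ and $r-s$, and we verify its nonlinear part with one telescoping inequality. The proof needs no analysis of carries or parities, no reduction algorithm for the exponents and no duality theorem. It yields $nd(\lceil\log_2 r\rceil+1)$ matrix inequalities, each of order at most three.
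\end{abstract}

\section{Introduction}

Continuous location theory asks where to place a facility, given the distances to a finite set of demand points. The Fermat--Weber problem minimizes the sum of these distances, the center problem minimizes the largest one, and the $k$-centrum problem minimizes the sum of the $k$ largest. All three are \emph{ordered median problems} \cite{NP05}, in which each distance receives a weight that depends on its rank. Blanco, Puerto and El Haj Ben Ali \cite[Theorem 6]{BPE} showed that such a problem is a small semidefinite program (SDP) whenever the weights are nonincreasing and nonnegative and the norm is $\ell_\tau$ with $\tau=r/s>1$ rational. Their complexity bound and their results on constrained problems rest on this theorem.

The difficult step is to express
\begin{equation}\label{eq:power}
y^r\le u^s z^{r-s},\qquad y,u,z\ge 0,
\end{equation}
by $O(\log r)$ matrix inequalities of bounded order. The classical tower of variables \cite[Section 3.3]{BTN} multiplies both sides by a power of $y$, so that the degree becomes $2^L$, and then uses $O(r)$ inequalities. In \cite{BPE} the logarithmic size comes from classifying the carries in the binary addition $s+(r-s)+(2^L-r)$.

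Other constructions of logarithmic size are known. Sagnol \cite{Sag} and Fawzi and Saunderson \cite{FS} obtain one for the more general matrix geometric mean. The simplest earlier argument that we know is due to Morenko, Vinel, Yu and Krokhmal \cite{MVYK}, who reduce the three exponents recursively according to their parities and sizes. Wang \cite{Wang} states it as an algorithm and proves that its output is smallest in a natural class of representations. Minimal representations with more variables are studied in \cite{KBG,Wang,BM}.

Our goal is to remove the arithmetic on the exponents from the proof. We keep the binary expansions of $s$ and $r-s$ side by side and never add them. A pair of digits has four possible values, which select one of $y$, $\sqrt{yu}$, $\sqrt{yz}$ and $\sqrt{uz}$. These four numbers are entries of a single positive semidefinite matrix of order three. A chain of geometric means that starts at $y$, takes in the selected entries one after another and returns to $y$ then describes \eqref{eq:power} exactly.

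Several ingredients are borrowed. The intermediate model in Theorem \ref{th:model} is that of \cite{BPE}, up to the position of the demand weights. It combines the usual splitting of the norm \cite{BTN} with the dual of an assignment problem (see also \cite{CG}). The explicit dual solution that we use is the standard one for Monge costs (see \cite{BKR} for background). A chain driven by the digits of one dyadic exponent appears in \cite[Proposition 1]{FS}, and letting $y$ occur on both sides is the device of \cite{BTN}. Reading two exponents at once from a table of products is the Straus--Shamir method of exponentiation \cite{Straus}. Our contribution is to combine the last three ideas in Lemma \ref{le:cycle}.

The rest of the paper has four sections. Section \ref{s:rep} contains the complete proof and uses none of the cited results. Section \ref{s:con} records the consequence for constrained problems, Section \ref{s:comp} compares the argument with the earlier ones, and Section \ref{s:end} concludes.

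\section{An explicit representation of the convex ordered median problem}\label{s:rep}

The data are demand points $a_1,\dots,a_n\in\R^d$, demand weights $\omega_1,\dots,\omega_n\ge0$, rank weights $\lambda_1\ge\dots\ge\lambda_n\ge0$, and $\tau=r/s$ with integers $r>s\ge1$. These are the standing assumptions of \cite[Section 2]{BPE}, except that we do not need $\gcd(r,s)=1$. The problem is
\begin{equation}\label{pb}
\min_{x\in\R^d} f(x),\qquad f(x):=\sum_{k=1}^n\lambda_k\,\omega_{\sigma(k)}\|x-a_{\sigma(k)}\|_\tau ,
\end{equation}
where the permutation $\sigma$, which depends on $x$, sorts the numbers $\omega_i\|x-a_i\|_\tau$ in nonincreasing order.

Let $\C\subset\R^3$ be the set of triples $(y,u,z)$ that satisfy \eqref{eq:power}. We first confine the nonlinearity of \eqref{pb} to this set.

\begin{theorem}\label{th:model}
For every fixed $x\in\R^d$, the following problem in $(v,w,y,u,z)$ attains its minimum, and the minimum is $f(x)$:
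\begin{align}
\min\quad & \sum_{i=1}^n v_i+\sum_{k=1}^n w_k \label{m:obj}\\
\text{s.t.}\quad & v_i+w_k\ge\lambda_k z_i, && i,k=1,\dots,n, \label{m:rank}\\
& -y_{ij}\le\omega_i(x_j-a_{ij})\le y_{ij}, && i=1,\dots,n,\ j=1,\dots,d, \label{m:abs}\\
& \textstyle\sum_{j=1}^d u_{ij}\le z_i, && i=1,\dots,n, \label{m:sum}\\
& (y_{ij},u_{ij},z_i)\in\C, && i=1,\dots,n,\ j=1,\dots,d. \label{m:cone}
\end{align}
\end{theorem}

\begin{proof}
Take a feasible point. By \eqref{m:cone}, $y_{ij}^\tau\le u_{ij}z_i^{\tau-1}$. Summing over $j$ and using \eqref{m:abs} and \eqref{m:sum} gives $\omega_i\|x-a_i\|_\tau\le z_i$. Since $\lambda_k\ge0$, the objective value is
\[
\sum_{k=1}^n (v_{\sigma(k)}+w_k)\ \ge\ \sum_{k=1}^n\lambda_k z_{\sigma(k)}\ \ge\ f(x).
\]

To attain this bound, put $z_i=\omega_i\|x-a_i\|_\tau$, $y_{ij}=\omega_i|x_j-a_{ij}|$ and $u_{ij}=y_{ij}^\tau z_i^{1-\tau}$, with $u_{ij}=0$ if $z_i=0$. Then \eqref{m:abs}--\eqref{m:cone} hold. Number the demand points so that $z_1\ge\dots\ge z_n$, and put
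\[
w_k=\sum_{l=k}^{n-1}(\lambda_l-\lambda_{l+1})z_l,\qquad v_i=\lambda_iz_i-w_i .
\]
The objective value is $\sum_i\lambda_iz_i=f(x)$. When $k$ increases to $k+1$, the quantity $\lambda_kz_i-w_k$ changes by $(\lambda_k-\lambda_{k+1})(z_k-z_i)$, which is nonnegative for $k<i$ and nonpositive for $k\ge i$. So this quantity is largest at $k=i$, where it equals $v_i$. This proves \eqref{m:rank}.
\end{proof}

It remains to describe $\C$ by linear matrix inequalities. Let $L=\lceil\log_2r\rceil$. Both $s$ and $r-s$ are less than $2^L$, so we can write
\[
s=\sum_{h=0}^{L-1}\alpha_h2^h,\qquad r-s=\sum_{h=0}^{L-1}\beta_h2^h,\qquad \alpha_h,\beta_h\in\{0,1\}.
\]

\begin{lemma}\label{le:cycle}
A triple $(y,u,z)\in\R^3$ belongs to $\C$ if and only if there are real numbers $g_{10},g_{01},g_{11},c_1,\dots,c_{L-1}$ such that
\begin{equation}\label{sys}
\begin{pmatrix} y&g_{10}&g_{01}\\ g_{10}&u&g_{11}\\ g_{01}&g_{11}&z\end{pmatrix}\succeq0,
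\qquad
\begin{pmatrix} c_h&c_{h+1}\\ c_{h+1}&g_{\alpha_h\beta_h}\end{pmatrix}\succeq0,
\quad h=0,\dots,L-1,
\end{equation}
where $g_{00}$, $c_0$ and $c_L$ all stand for $y$.
\end{lemma}

\begin{proof}
Both conditions require $y,u,z\ge0$, so assume this. If $y=0$ both hold, with all auxiliary variables equal to zero. Both are invariant under positive scaling, so we may assume $y=1$.

Suppose that \eqref{sys} holds. The principal minors of order two give $g_{\alpha\beta}^2\le u^\alpha z^\beta$ for $\alpha,\beta\in\{0,1\}$ (with $0^0=1$) and $c_{h+1}^2\le c_hg_{\alpha_h\beta_h}$. Raising the last inequality to the power $2^{h+1}$, we get
\begin{equation}\label{eq:step}
c_{h+1}^{\,2^{h+2}}\ \le\ c_h^{\,2^{h+1}}\,u^{\alpha_h2^h}z^{\beta_h2^h},\qquad h=0,\dots,L-1.
\end{equation}
Since $c_0=1$, these inequalities telescope to
\begin{equation}\label{eq:tel}
c_L^{\,2^{L+1}}\ \le\ u^sz^{r-s}.
\end{equation}
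As $c_L=1$, this says that $(1,u,z)\in\C$.

Conversely, suppose that $u^sz^{r-s}\ge1$. Take the first matrix to be $\xi\xi^T$ with $\xi=(1,\sqrt u,\sqrt z)^T$. Ignoring for a moment the requirement $c_L=1$, put $c_0=1$ and $c_{h+1}=\sqrt{c_hg_{\alpha_h\beta_h}}$. All the matrices are then positive semidefinite, and \eqref{eq:step} and \eqref{eq:tel} are equalities, so $c_L\ge1$. The number $c_L$ occurs only off the diagonal of the last matrix, which therefore stays positive semidefinite when $c_L$ is lowered to $1$.
\end{proof}

\begin{example}
For $\tau=7/2$ we have $s=2$, $r-s=5$ and $L=3$. The digit pairs $\alpha_h\beta_h$ are $01,10,01$, so the chain is
\[
c_1^2\le y\,g_{01},\qquad c_2^2\le c_1g_{10},\qquad y^2\le c_2g_{01}.
\]
Together with $g_{10}^2\le yu$ and $g_{01}^2\le yz$, it gives $y^{16}\le y^2g_{10}^4g_{01}^{10}\le y^9u^2z^5$, and hence $y^7\le u^2z^5$.

For $\tau=100000/70001$, the value worked out in \cite{BPE}, the digits of $70001$ and $29999$ are
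\[
\setlength{\arraycolsep}{3.5pt}
\begin{array}{c|*{17}{c}}
h&0&1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16\\\hline
\alpha_h&1&0&0&0&1&1&1&0&1&0&0&0&1&0&0&0&1\\
\beta_h&1&1&1&1&0&1&0&0&1&0&1&0&1&1&1&0&0
\end{array}
\]
Each column gives one constraint, independently of the other columns: $c_1^2\le y\,g_{11}$, $c_2^2\le c_1g_{01}$, and so on up to $y^2\le c_{16}g_{10}$.
\end{example}

\begin{remark}\label{re:soc}
The proof of Lemma \ref{le:cycle} is unchanged if the matrix of order three is replaced by its three principal submatrices of order two. Thus $\C$ is also represented by $L+3$ three-dimensional rotated second order cones.
\end{remark}

We can now prove the theorem of Blanco, Puerto and El Haj Ben Ali.

\begin{theorem}\label{th:main}
Problem \eqref{pb} can be represented as a semidefinite program with $n^2+n(2d+1)$ linear constraints and
\[
nd\,(\lceil\log_2r\rceil+1)\ \le\ 2nd\log_2r
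\]
semidefinite constraints, each of order at most three. For every fixed $x$, the minimum of this program over the other variables is $f(x)$. In particular, the two problems have the same optimal value and the same optimal locations.
\end{theorem}

\begin{proof}
In \eqref{m:obj}--\eqref{m:cone}, let $x$ be a variable and replace each constraint \eqref{m:cone} by a copy of \eqref{sys} with its own auxiliary variables. Theorem \ref{th:model} and Lemma \ref{le:cycle} give the assertion about $f(x)$. There are $n^2+2nd+n$ linear inequalities in \eqref{m:rank}--\eqref{m:sum}, and there are $nd(L+1)$ matrix inequalities. Finally, $2^{L-1}\le r-1$, so $2^{L+1}\le4(r-1)\le r^2$ and $L+1\le2\log_2r$.
\end{proof}

This implies the bound $4nd\log r$ stated in \cite{BPE}, whether that logarithm is binary or natural. No sign constraints are left out of the count, because \eqref{sys} already forces $y,u,z\ge0$. Since the weights $\omega_i$ enter linearly in \eqref{m:abs}, rational data give a rational program.

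\section{Constrained problems}\label{s:con}

The representation is exact at each point $x$, so restrictions on the location can simply be appended.

\begin{corollary}
Let $\K=\{x\in\R^d: A(x,\kappa)\succeq0\text{ for some }\kappa\in\R^m\}$, where $A$ is an affine map into the symmetric matrices. Then $\min_{x\in\K}f(x)$ is represented by the program of Theorem \ref{th:main} together with the constraint $A(x,\kappa)\succeq0$.
\end{corollary}

\begin{proof}
The added constraint shares only $x$ with the others, and it can be satisfied exactly when $x\in\K$. For each such $x$ the minimum over the remaining variables is $f(x)$.
\end{proof}

Conditions under which a semialgebraic set has this form are discussed in \cite[Section 3]{BPE}. They do not involve the objective function, and we do not revisit them.

\section{Comparison with earlier proofs}\label{s:comp}

The proof in \cite{BPE} obtains the linear constraints \eqref{m:rank} from the rearrangement inequality, total unimodularity and linear programming duality. The explicit $v$ and $w$ in Theorem \ref{th:model} replace all three. For \eqref{eq:power}, that proof determines which sequences of digit sums can occur in $s+(r-s)+(2^L-r)$ and builds a separate block of inequalities for each run of digit sums $3,2,\dots,2,0$. In Lemma \ref{le:cycle} no digits are added, so there is nothing to classify.

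Fawzi and Saunderson \cite[Appendix A]{FS} treat exponents whose denominator is a power of two, then exponents whose numerator is a power of two, and finally compose the two constructions. They use at most $2\lfloor\log_2r\rfloor+1$ blocks of order two in the scalar case. Lemma \ref{le:cycle} treats every rational exponent with one chain of the kind they use in the first of these steps.

The closest competitor is the method of \cite{MVYK}, for which we follow the account in \cite[Algorithm 1, Theorem 18 and Remark 20]{Wang}. It pads the degree to $2^L$ and maintains three exponents, each attached to a variable. In each round it finds two odd exponents, compares them, replaces the variable with the smaller exponent by a geometric mean, and updates the exponents by subtracting and halving. The constraints are the output of this procedure. One has to check that every round can be carried out, that two invariants are preserved and that the final state closes the system. Lemma \ref{le:cycle} has no padding exponent, parity test, comparison or update of exponents. The system is the single formula \eqref{sys}, and both implications come from \eqref{eq:tel}.

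This simplicity has a small cost in size. The recursive method gives $L$ inequalities of the form $a^2\le bc$ between nonnegative variables, which is the minimum for representations of that kind when $\gcd(r,s)=1$ \cite[Corollary 21]{Wang}. We use one more matrix inequality, or three more cones in the form of Remark \ref{re:soc}.

\section{Conclusions}\label{s:end}

The semidefinite representation of convex ordered median problems follows from two direct verifications, one for the ordered sum of norms and one for a closed chain of geometric means. The resulting program, \eqref{m:obj}--\eqref{m:sum} with $nd$ copies of \eqref{sys}, meets the size bounds of \cite{BPE} and can be written down at once from the binary digits of $s$ and $r-s$.

\end{document}
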